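# Lattice Codes Meet Tuninetti's Sum-Rate Bound on Open Sets of Three-User Gaussian Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuninetti's sum-rate outer bound for the three-user Gaussian interference channel is a minimum over a noise correlation. In one regime this minimum is a sum of successive-decoding rates. This paper asks whether the bound can be the sum-capacity in the other regimes, and shows that lattice codes attain it on open sets of fully connected channels. For nondegenerate channels in these regimes, we also find every achievable rate triple that meets the bound, under two assumptions: the three cross links that the bound ignores are absent or very strong, and an effective SNR is at least 2.1 dB.

## I. Introduction

An outer bound for an interference channel is usually shown to be tight by recognizing it as the rate of a scheme that decodes some interferers and treats the others as noise. The three-user bound of [1] has this form in only one of its three cases. In the other two it involves square roots of polynomials in the gains and suggests no coding scheme. We ask when it is nevertheless the sum-capacity.

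### A. Problem Definition

The complex Gaussian interference channel with three source-destination pairs (3-IFC) has outputs
$$Y_k=\sum_{j=1}^3h_{kj}X_j+Z_k,\qquad Z_k\sim\mathcal{CN}(0,1),$$
with unit input powers, $h_{kk}>0$ and $H=(h_{kj})$. Codes are defined as in [25], and *achievable* means lying in the capacity region. Logarithms are natural.

Vectors in $\mathbb C^2$ are indexed by $\{2,3\}$. We put $X=(X_2,X_3)^T$, $a_0=(h_{12},h_{13})$ and $b_0=(h_{22},h_{23})$. **Throughout, $a_0$ and $b_0$ are linearly independent.**

By [1, Th.3], the sum-capacity is at most
$$\begin{aligned}T(H)={}&I(Y_1;X_1)+\min_{|\rho|\le1}\Big\{I(Y_1,Y_2;X_2|X_1)\\&+\max\{I(Y_1,Y_2;X_3|X_1,X_2),\,I(Y_3;X_3|X_1,X_2)\}\Big\},\end{aligned}\tag{1}$$
where the inputs are iid $\mathcal{CN}(0,1)$ and $\rho=\mathbb E[Z_1Z_2^*]$. Cases 1, 2 and 3 of [1] correspond to the first entry of the maximum, the second entry, and a tie. In Case 2 the bound equals
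$$T_2(H)=\log\Big(1+\frac{h_{11}^2}{1+\|a_0\|^2}\Big)+\max_{k=1,2}\log\Big(1+\frac{|h_{k2}|^2}{1+|h_{k3}|^2}\Big)+\log(1+h_{33}^2),$$
and $T\ge T_2$ always. Our subject is Cases 1 and 3.

### B. Past Work

For three or more users, Gaussian codebooks achieve the sum-capacity: a1) in noisy interference [3]; b1) for rank-one channels [4]; c1) in mixed strong-very strong interference [5]; d1) for certain channels in Case 2 whose links below the diagonal are absent or decodable [2]; and e1) under the conditions of [6], [7]. Further outer bounds are given in [8]. We know of no earlier tightness result for Cases 1 and 3 with generic gains.

Lattice codes give: a2) the capacity of symmetric channels in very strong interference [9]; b2) capacity results for some symmetric many-to-one channels [10]; and c2) constant-gap results [11], [12]. That Gaussian Han-Kobayashi schemes can lose an unbounded amount was shown in [11].

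We borrow several ideas. Decoding a sum of codewords is compute-and-forward [13], which goes back to [15]. Our destination 2 runs the multiple access scheme of Zhu and Gastpar [14], and our analysis uses bin indices as shared randomness, as in [16]. The generalized eigenvector below is familiar from wiretap channels [17], where a similar optimization over $\rho$ occurs [18]. The matrix $W$ is a channel enhancement in the sense of [19]. Wasserstein distances were brought into interference channel converses by Polyanskiy and Wu [20]. Lemma 6 is a noisy, growing-dimension form of the Darmois-Skitovich theorem; see [21] for related stability results.

### C. Contributions and Paper Organization

Section II evaluates (1) and describes a polygon of rate triples that meet it. For nondegenerate channels, the polygon is achievable when the links below the diagonal can be removed. Above an SNR threshold, no other achievable triple meets the bound. Section III proves these two claims. Section IV exhibits open sets on which the bound is tight. Section V concludes the paper.

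## II. Main Result

Suppose source 3 spends a fraction $s\in[0,1)$ of its power on a private Gaussian signal. The remaining signals then see the channel $\tilde H$ with rows
$$(\tilde h_{k1},\tilde h_{k2},\tilde h_{k3})=\frac{(h_{k1},\,h_{k2},\,\sqrt{1-s}\,h_{k3})}{\sqrt{1+s|h_{k3}|^2}}.$$
Let $a=(\tilde h_{12},\tilde h_{13})$ and $b=(\tilde h_{22},\tilde h_{23})$. Let $v$ attain
$$\lambda=\max_{\|v\|=1}\frac{1+|bv|^2}{1+|av|^2},$$
and let $u$ be a unit vector orthogonal to $v$. Define
$$\alpha=|av|^2,\quad\gamma=|bv|^2,\quad\beta=\frac{1+\|a\|^2}{1+\alpha}-\frac{1+\|b\|^2}{1+\gamma},\quad W=b^*b+\beta uu^*.$$

Call $s$ a *split* of $H$ if $\tilde h_{33}^2\le W_{33}$, with equality when $s>0$. Case 1 corresponds to the split $s=0$, for which $\tilde H=H$. Positive splits belong to Case 3.

**Theorem 1.** *If $s$ is a split of $H$, then*
$$T(H)=\log(1+\tilde h_{11}^2+\|a\|^2)+\log\lambda+\log(1+sh_{33}^2).\tag{2}$$
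*If $H$ has no split, then $T(H)=T_2(H)$.*

*Proof.* In a suitable basis whose first vector is parallel to $v$, the forms $I+a^*a$ and $I+b^*b$ are $\mathrm{diag}(1,1)$ and $\mathrm{diag}(\lambda,\lambda')$. Testing on $\ker a$ and $\ker b$ gives $\lambda>1>\lambda'$. The form $\mathrm{diag}(\lambda,1)$ exceeds each of the two by a form of rank one. The second difference annihilates $v$, so it is a positive multiple of $uu^*$, and comparing determinants shows that the multiple is $\beta$. Hence
$$\beta>0,\qquad W-a^*a\succeq0\text{ has rank one},\qquad\det(I+W)=\lambda(1+\|a\|^2).\tag{3}$$
The same basis shows that $W$ minimizes $\det(I+G)$ over all $G\succeq a^*a,\ b^*b$.

Let $D=\mathrm{diag}(1,\sqrt{1-s})$. For $G\succeq0$ with $s(1+G_{33})<1$, define the *lift* $\hat G$ by
$$(I+G)^{-1}=D(I+\hat G)^{-1}D+se_3e_3^*.\tag{4}$$
Lifting is an order isomorphism onto the positive semidefinite matrices, and it preserves the rank of differences. It sends $a^*a$ to $a_0^*a_0$ and $b^*b$ to $b_0^*b_0$. Taking determinants and $(2,2)$ entries in (4) gives
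$$\frac{\det(I+\hat G)}{\det(I+G)}=\frac{1+\hat G_{33}}{1+G_{33}}=1+s\hat G_{33}.\tag{5}$$
For a split, therefore, $\hat W$ exists and $\hat W_{33}\ge h_{33}^2$, with equality if $s>0$.

Let $M$ have rows $a_0,b_0$, and let $\Sigma$ be the covariance of $(Z_1,Z_2)$. The objective in (1) is infinite when $|\rho|=1$. Otherwise, with $\hat G=M^*\Sigma^{-1}M\succeq a_0^*a_0,\ b_0^*b_0$, it equals
$$I(Y_1;X_1)+\log\det(I+\hat G)+\log^+\frac{1+h_{33}^2}{1+\hat G_{33}}.\tag{6}$$
By (5) and the minimality of $W$, this is at least (2). The choice $\Sigma=M\hat W^{-1}M^*$ has unit diagonal, because $\hat W-a_0^*a_0$ and $\hat W-b_0^*b_0$ are singular. For a split it gives exactly (2).

If there is no split, continuity gives $W_{33}<\tilde h_{33}^2$ for all $s$. The same choice of $\Sigma$ makes (6) equal to
$$I(Y_1;X_1)+\log\frac{\lambda(1+\|a\|^2)}{1+W_{33}}+\log(1+h_{33}^2),$$
which tends to $T_2(H)$ as $s\to1$. ∎

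Call a split *regular* if $v_2$, $v_3$ and $e_3^*(I+b^*b)v$ are nonzero. The range of $W-a^*a$ is spanned by $(I+b^*b)v$, so a regular split satisfies
$$\hat W_{33}>\max\{|h_{13}|^2,|h_{23}|^2\}.\tag{7}$$

Write $R_2'=R_2$ and $R_3'=R_3-\log(1+sh_{33}^2)$. Let $\mathcal P$ be the set of triples with $R_1+R_2+R_3=T(H)$ and
$$R_1\le\log\Big(1+\frac{\tilde h_{11}^2}{1+\alpha}\Big),\tag{8a}$$
$$R_2'+R_3'\le\log(1+\|b\|^2),\tag{8b}$$
$$R_3'\le\log(1+\tilde h_{33}^2),\tag{8c}$$
$$R_k'\ge\log\frac{1+\gamma}{|v_k|^2},\qquad k=2,3.\tag{8d}$$

The bound does not depend on $h_{21},h_{31},h_{32}$. We call these links *removable* at a triple if, for all $j<k$,
$$h_{kj}=0\quad\text{or}\quad R_j\le\log\Big(1+\frac{|h_{kj}|^2}{1+\sum_{i>j}|h_{ki}|^2}\Big).\tag{9}$$

**Theorem 2.** *Let $s$ be a regular split of $H$.*

*(i) Every triple in $\mathcal P$ that satisfies (9) is achievable.*

*(ii) Suppose that*
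$$\gamma^2\ge(1+\gamma)\max_k|v_k|^4,\tag{10}$$
*which holds whenever $\gamma\ge(1+\sqrt5)/2$, about 2.1 dB. Then every achievable triple with sum $T(H)$ lies in $\mathcal P$. Without (10), such a triple still satisfies (8a)–(8c) and $R_k'\ge\log(1+\gamma/|v_k|^2)$ for $k=2,3$.*

The proof is in Section III.

**Corollary 3.** *Let $s$ be a regular split. Suppose that for all $j<k$, either $h_{kj}=0$ or $|h_{kj}|^2\ge h_{jj}^2(1+\sum_{i>j}|h_{ki}|^2)$. Then the sum-capacity equals $T(H)$ if*
$$\frac{(1+\gamma)^2}{|v_2v_3|^2}\le1+\|b\|^2,\qquad\frac{1+\gamma}{|v_3|^2}\le1+\tilde h_{33}^2,\qquad\frac{|au|^2}{1+\alpha+\tilde h_{11}^2}\le\frac{|bu|^2}{1+\gamma}.\tag{11}$$
*Under (10), these conditions are also necessary, and the achievable triples with sum $T(H)$ are exactly those of $\mathcal P$.*

*Proof.* If $\mathcal P\ne\emptyset$, the three conditions follow from (8b) with (8d), (8c) with (8d), and (8a) with (8b), respectively. Conversely, under (11), equality in (8b) and in (8d) for $k=3$ defines a point of $\mathcal P$. Points of $\mathcal P$ are achievable on the upper triangular part of $H$. They thus satisfy $R_j\le\log(1+h_{jj}^2)$, which implies (9). ∎

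Two remarks are in order.

1. The scheme aligns users 2 and 3 along $u$, which need not be parallel to either $a^*$ or $b^*$. No rationality condition on the gains is involved.
2. The constraints (8d) are *lower* bounds. They say that users 2 and 3 need a minimum rate in order to align, whatever code is used.

## III. Proof of Theorem 2

### A. Achievability

First let $s=0$. Put $A_k=\bar u_kX_k$, so that $U=u^*X=A_2+A_3$. Note that $|u_2|=|v_3|$ and $|u_3|=|v_2|$.

*Inputs.* Fix $\epsilon>0$, take $\Delta$ small, and put $L=\log(\pi e/\Delta^2)$. Let $X_1,A_2,A_3$ be independent iid sequences with zero mean and finite support in $\Delta\mathbb Z^2\subset\mathbb C$. Their nominal variances are $1,|u_2|^2,|u_3|^2$. By rounding a truncated Gaussian, we give a variable of nominal variance $\sigma^2$ a variance at most $\sigma^2$ and an entropy at least $L+\log\sigma^2-\epsilon$.

For an $m$-tuple $A$ of grid variables and an observation $O$, adding a uniform dither to $A$ shows that
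$$H(A|O)\le mL+\log\det(\Sigma_{A|O}+\Delta^2I/6),\tag{12}$$
where $\Sigma_{A|O}$ is the error covariance of linear estimation.

*Syndromes.* Choose a prime $p$ so large that the alphabets of $X_1,A_2,A_3,U$ embed in $\mathbb F_p^2$. Set
$$R_0=R_2+R_3-\log(1+\gamma),\qquad t_k=R_k-\log\frac{1+\gamma}{|v_k|^2}\ge0.$$
Draw independent uniform linear maps $\Phi_0,\Phi_1,\Phi_2,\Phi_3$ on $\mathbb F_p^{2n}$ with respective output rates
$$L-R_0+\epsilon,\qquad L-R_1+\epsilon,\qquad t_3,\qquad t_2.$$
Let $Q$ consist of these maps and the syndromes $\Phi_1X_1$ and $(\Phi_0A_k,\Phi_kA_k)$, $k=2,3$. Given $Q$, the three inputs are independent. Subtracting the syndrome rates gives $H(X_k^n|Q)\ge n(R_k-2\epsilon)-O(1)$ for each $k$. By linearity, $Q$ also determines $\Phi_0U$.

*Decoding.* The Slepian-Wolf theorem holds for uniform linear maps. By (12), for small $\Delta$ its conditions reduce to the following inequalities for Gaussian inputs.

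- Destination 1 recovers $(X_1,U)$ jointly if
$$R_1\le\log\Big(1+\frac{h_{11}^2}{1+\alpha}\Big),\quad R_0\le\log\frac{1+\|a\|^2}{1+\alpha},\quad R_0+R_1\le\log\frac{1+h_{11}^2+\|a\|^2}{1+\alpha}.$$
The first is (8a). The second follows from (8b) and $\beta>0$. The third holds with equality by (2).
- Destinations 2 and 3 first remove, in order, the lower-indexed inputs that reach them. This is possible by (9).
- Destination 2 next recovers $U$, since (8b) gives $R_0\le\log\frac{1+\|b\|^2}{1+\gamma}$. It then also knows $\Phi_3A_2=\Phi_3U-\Phi_3A_3$. Its syndromes of $A_2$ now have total rate $L+\log\frac{|v_2v_3|^2}{1+\gamma}+\epsilon$. The Gaussian conditional variance of $A_2$ given $(U,Y_2,X_1)$ is $|v_2v_3|^2/(1+\gamma)$, so it recovers $A_2$.
- Destination 3 recovers $A_3$ by (8c).

Fano's inequality gives $I(X_k^n;Y_k^n|Q)\ge n(R_k-2\epsilon)-o(n)$. These rates are achieved by point-to-point coding over the $n$-letter channel with time-sharing variable $Q$ [25, Ch.6].

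For $s>0$, use this construction on $\tilde H$ at rates $(R_1,R_2',R_3')$. Condition (9) is the same for $H$ and $\tilde H$. Source 3 scales its signal by $\sqrt{1-s}$ and adds an iid $\mathcal{CN}(0,s)$ signal. Destination 3 recovers every lattice signal that reaches it, so its mutual information increases by $n\log(1+sh_{33}^2)-o(n)$. ∎

### B. Converse

Take codes with vanishing error whose rates tend to a triple with sum $T(H)$. We may assume that the inputs have zero mean. From now on, signals are vectors of length $n$, and each $Z$ is a fresh standard Gaussian vector. We write $A\approx B$ if the quadratic Wasserstein distance between their laws is $o(\sqrt n)$. Facts (F1)–(F3) are stated in the Appendix.

For a $2\times2$ matrix $G\succeq0$, let $Y_G=G^{1/2}X+Z$ and $F_n(G)=\frac1nI(X;Y_G)$. If $G\preceq G'$, then $Y_{G'}$ is equivalent to $(Y_G,Y_{G'-G})$. The maximum entropy bound therefore gives
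$$0\le F_n(G')-F_n(G)\le\log\det(I+G')-\log\det(I+G).\tag{13}$$
In particular the $F_n$ are uniformly Lipschitz. Pass to a subsequence on which they converge to a function $F$, and put $f(x)=F(xe_3e_3^*)$.

**Step 1: equality conditions.** The limit of $\frac1nI(X_2;Y_G)$ is $F(G)-f(G_{33})$. Fano's inequality and $H(X_k)\le nR_k+o(n)$ give
$$F(G)-f(G_{33})\le R_2,\quad\text{with equality if }G\succeq b_0^*b_0,\tag{14}$$
and $f(x)=R_3$ for $x\ge h_{33}^2$. Thus $F(\hat W)=R_2+R_3$. Also
$$R_1\le\log(1+h_{11}^2+\|a_0\|^2)-F(a_0^*a_0).$$
Since the rates sum to $T(H)$, the upper bound in (13) is attained:
$$F(\hat W)-F(a_0^*a_0)=\log\det(I+\hat W)-\log(1+\|a_0\|^2).\tag{15}$$

**Step 2: the form of $F$ below $\hat W$.** Define
$$\mu(G)=u^*(I+G)^{-1}u=\frac{1+v^*Gv}{\det(I+G)}.$$
By (3), $\mu(a^*a)=\mu(W)<1$. We claim that, for some function $\chi$,
$$F(\hat G)=\log(1+s\hat G_{33})+\log(1+v^*Gv)+\chi(\mu(G)),\qquad0\preceq G\preceq W.\tag{16}$$

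Write $\hat W=a_0^*a_0+d^*d$ with $d$ a row vector, and let $S=a_0X+Z$ and $S'=dX+Z$. Subtract from $S'$ its linear estimate from $S$, computed for unit-power inputs. By (15) and (F1), the remainder can be replaced, up to $\approx$, by a Gaussian vector independent of $S$.

The output $Y_{\hat G}$ can be generated as a linear function of $(S,S')$ plus independent Gaussian noise. Hence, after a fixed rotation,
$$(I+\hat G)^{-1/2}Y_{\hat G}\approx\Big(\frac{rS}{\sqrt{1+\|a_0\|^2}}+\sqrt{1-r^2}\,Z,\ Z\Big).$$
Here $r^2$ is the fraction of the variance of $S$ explained by $Y_{\hat G}$ when the inputs are Gaussian. By (F2), $F(\hat G)-\log\det(I+\hat G)$ depends only on $r$.

To compute $r$, write Gaussian inputs as $X=D\tilde X+\sqrt s\,e_3Z$ with $\tilde X$ standard. By (4), $\mu(G)$ is the error variance in estimating $u^*\tilde X$ from $Y_{\hat G}$. Since $\mu(a^*a)=\mu(W)$, the chain $u^*\tilde X\to S\to Y_{\hat G}$ is Markov. Therefore $1-\mu(G)=r^2(1-\mu(W))$. Together with (5), this proves (16).

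**Step 3: $\chi$ is constant on an interval.** Put $\xi(x)=f(x)-\log(1+sx)$. By (14) and (16),
$$\log(1+v^*Gv)+\chi(\mu(G))-\xi(\hat G_{33})\le R_2,\tag{17}$$
with equality at $G_\tau=W-\tau uu^*$ for $0\le\tau\le\beta$. On this segment $v^*G_\tau v=\gamma$ and $1/\mu(G_\tau)=1/\mu(W)-\tau$. So $\mu$ sweeps the interval $J=[\mu(W),\mu(b^*b)]$, and $\chi$ is Lipschitz on $J$ by (16).

Fix $0<\tau<\beta$. For small complex $\epsilon$, consider
$$G=W-\tau(u+\epsilon e_2)(u+\epsilon e_2)^*.$$
Then $0\prec G\preceq W$, the entry $\hat G_{33}$ does not depend on $\epsilon$, and $v^*Gv=\gamma-O(|\epsilon|^2)$. To first order, $\log\mu(G)$ changes by
$$2\tau\,\mathrm{Re}\big(\epsilon\,u^*(I+G_\tau)^{-1}e_2\big).$$
The coefficient of $\epsilon$ is nonzero. Otherwise $(I+G_\tau)e_3$ would be parallel to $u$, giving $0=e_3^*(I+G_\tau)v=e_3^*(I+b^*b)v$, which contradicts regularity.

Now (17) gives $\chi(\mu+\delta)\le\chi(\mu)+O(\delta^2)$ for both signs of $\delta$, at every interior point $\mu$ of $J$. Thus $\chi'=0$ wherever it exists, and $\chi$ equals a constant $\chi_0$ on $J$. Equality in (17) then shows that
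$$f(x)-\log(1+sx)\ \text{ is constant on }[\,|h_{23}|^2,\hat W_{33}].\tag{18}$$

**Step 4: reduction to $s=0$.** Suppose $s>0$, so that $\hat W_{33}=h_{33}^2$. By (7), choose $x$ with $\max\{|h_{13}|^2,|h_{23}|^2\}<x<h_{33}^2$. By (18) and Lemma 5, there are inputs $X_3'$ of power at most one such that
$$X_3+Z/\sqrt x\approx\sqrt{1-s}\,X_3'+\sqrt{s+1/x}\,Z.$$

Delete the links below the diagonal, which can only help. Destinations 1 and 2 then observe a multiple of $X_3+Z/\sqrt x$ plus independent terms. By (F2), replacing $X_3$ with $\sqrt{1-s}\,X_3'+\sqrt s\,Z$ changes $I(X_1;Y_1)$ and $I(X_2;Y_2)$ by $o(n)$. Since $x<h_{33}^2$, (F2) also gives
$$I(X_3';Y_3)\ge n\xi(x)-o(n)=nR_3'-o(n).$$
So $(R_1,R_2',R_3')$ is achievable on the upper triangular part of $\tilde H$. That channel has $0$ as a regular split, and the triple meets its bound. It therefore suffices to treat $s=0$, which we now assume.

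**Step 5: the upper bounds.** Inequality (8c) is the single-user bound. By (18), $f(|h_{23}|^2)=R_3$. Then (14) gives $R_2+R_3=F(b^*b)$, and (8b) follows.

Let $U=u^*X$, $V=v^*X$ and $U_\tau=U+Z/\sqrt\tau$. If $v^*Gv<v^*G'v$, then $G\preceq G'+\tau uu^*$ for large $\tau$. Since $F$ is bounded, monotone and Lipschitz, there is a function $g$ with
$$\lim_{\tau\to\infty}F(G+\tau uu^*)=g(v^*Gv)\qquad\text{for all }G\succeq0.$$

For $G\preceq W$ close to $W$, we have $\mu(G)\in J$, so $F(G)=\chi_0+\log(1+v^*Gv)$. In particular, $F(G+\tau uu^*)$ is constant for small $\tau\le0$. By (F3) and monotonicity, it remains constant for all $\tau\ge0$. Thus
$$g(x)=\chi_0+\log(1+x)\tag{19}$$
on a left neighborhood of $\gamma$. By (F3), $e^g$ is concave, which gives "$\le$" in (19) on all of $[0,\gamma]$. By (13), $g(\gamma)-g(x)\le\log\frac{1+\gamma}{1+x}$, which gives "$\ge$". So (19) holds on $[0,\gamma]$, an interval that contains $\alpha$.

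Give $U_\tau$ to destination 1. Fano's inequality yields
$$R_1\le\log\big(1+h_{11}^2+\alpha+|au|^2/\tau\big)-\big[F(a^*a+\tau uu^*)-F(\tau uu^*)\big].$$
As $\tau\to\infty$, the bracket tends to $g(\alpha)-g(0)=\log(1+\alpha)$. This proves (8a).

**Step 6: the lower bounds.** The identity $g(\gamma)-g(0)=\log(1+\gamma)$ says that
$$\lim_{\tau\to\infty}\lim_n\tfrac1nh(\sqrt\gamma\,V+Z\mid U_\tau)=\log\pi e(1+\gamma).$$
Apply (F1) and let $\tau\to\infty$. With $\nu=1/\gamma$, we obtain
$$(U,\ V+\sqrt\nu Z)\approx(U,\ \sqrt{1+\nu}\,Z).\tag{20}$$

Fix $k\in\{2,3\}$ and $\theta>0$. Since $X_k=u_kU+v_kV$, we compare $X_k$ with
$$\Gamma=u_kU+\theta v_k(V+\sqrt\nu Z).$$
Put $\sigma^2=|u_k|^2+\theta^2|v_k|^2(1+\nu)$ and $\kappa=|u_k|^2+\theta|v_k|^2$. Independence and the power constraints give $\mathbb E\|\Gamma-\kappa X_k\|^2\le n(\sigma^2-\kappa^2)$.

By (20) and Lemma 6, $\Gamma\approx\sigma Z$ provided that $\theta^2(1+\gamma)\ge|u_k|^4$. In that case, couple $\Gamma$ with a vector $\Gamma'\sim\mathcal{CN}(0,\sigma^2I)$ so that $\mathbb E\|\Gamma-\Gamma'\|^2=o(n)$. Then
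$$H(X_k)\ge h(\Gamma')-h(\Gamma'-\kappa X_k)\ge n\log\frac{\sigma^2}{\sigma^2-\kappa^2}-o(n).$$

The choice $\theta=1$ is always allowed and gives $R_k\ge\log(1+\gamma/|v_k|^2)$. Under (10) we may take $\theta=\gamma/(1+\gamma)$. Then $\sigma^2=\kappa=1-|v_k|^2/(1+\gamma)$, which gives (8d). ∎

## IV. Numerical Example

For $y\ge1$, put $m=5y^2$ and
$$H_y=\begin{pmatrix}m&m+\frac1{2y}&m-\frac1{2y}\\h_{21}&m+y&m-y\\h_{31}&h_{32}&m/2\end{pmatrix},$$
where the links below the diagonal strictly satisfy the strength condition of Corollary 3.

At $s=0$, the vector $v=(1,-1)^T/\sqrt2$ satisfies $(I+b^*b)v=2y^2(I+a^*a)v$. Hence $\lambda=\gamma=2y^2$, $\alpha=1/(2y^2)$ and $|au|=|bu|$. Since $h_{33}^2<|h_{23}|^2<W_{33}$, the value $s=0$ is a split, and it is regular. All inequalities in (10) and (11) are strict. The sum-capacity is therefore
$$\log(1+2y^2+150y^6),$$
and (1) is tight on an open neighborhood of each $H_y$.

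Gaussian codebooks fall short on these channels. Let each source superimpose independent Gaussian codebooks, with time sharing and power control. Let destination 1 decode its own message and any subset of the other codewords, treating the rest as noise. Denote the total powers of the rest by $P_2,P_3$.

The decoded codewords carry at most
$$\log(1+h_{11}^2+\|a\|^2)-\mathbb E\log(1+|a_2|^2P_2+|a_3|^2P_3).$$
Given them, destination 2 can decode all the others, because $h_{33}\le|h_{23}|$. The others thus carry at most $\mathbb E\log(1+|b_2|^2P_2+|b_3|^2P_3)$, and the sum-rate is at most
$$\log(1+h_{11}^2+\|a\|^2)+\log\max\{1,|b_2/a_2|^2,|b_3/a_3|^2\}.\tag{21}$$
On $H_y$ the maximum is below $1.44$. As $y\to\infty$, such schemes attain at most two thirds of the sum-capacity.

Condition (9) permits weaker links than Corollary 3. For
$$H=\begin{pmatrix}5&5.5&4.5\\11&6&4\\11&7&2.5\end{pmatrix},$$
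the triple $(\log\frac{153}{49},\log7,\log7)$ satisfies (8) and (9). The sum-capacity is $\log153$, about 7.26 bits, while (21) is about 6.51 bits.

Case 3 also contains an open set on which the bound is tight. In $H_1$, raise $h_{33}^2$ to $W_{33}=73/3$, keeping the lower links strictly strong. The inequalities (11) remain strict. The smooth function $s\mapsto\tilde h_{33}^2-W_{33}$ vanishes at $s=0$, and direct computation gives a derivative of about $-91.6$ there. By the implicit function theorem, every nearby matrix for which this function is positive at $0$ has a small positive split. That split is regular and satisfies (11).

## V. Conclusions

The bound of [1] is the sum-capacity on open sets of fully connected channels in both Case 1 and Case 3. For regular splits satisfying (10), with lower links absent or very strong, the three inequalities (11) decide whether it is tight. We have not determined whether (8d) is necessary when (10) fails, nor which points of $\mathcal P$ are achievable when (9) fails.

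## Appendix

For sequences of random vectors with second moments $O(n)$, put
$$\mathrm{dist}(A,B)=\limsup_nn^{-1/2}\mathcal W_2(A,B),$$
where $\mathcal W_2^2$ is the least value of $\mathbb E\|A-B\|^2$ over all couplings. This is a pseudometric, and $A\approx B$ means that it vanishes. Adding the same independent vector to both sides does not increase it. Fixed linear maps preserve $\approx$. We use three known facts.

**(F1)** If $A\in\mathbb C^n$ has $\mathbb E\|A\|^2\le n\sigma^2+o(n)$ and $h(A|O)\ge n\log(\pi e\sigma^2)-n\epsilon-o(n)$, then $\mathrm{dist}((O,A),(O,\sigma Z))^2\le\sigma^2\epsilon$. This is Talagrand's inequality $\mathcal W_2^2(A,\sigma Z)\le\sigma^2D(A\|\sigma Z)$ [22], applied conditionally on $O$.

**(F2)** If $A+\sigma Z\approx B+\sigma Z$ for a fixed $\sigma>0$, then the two differential entropies differ by $o(n)$ [20, Props. 1 and 2].

**(F3)** For $A\in\mathbb C^n$, the function $\tau\mapsto\exp\big(\frac1nI(A;\sqrt\tau A+Z\mid O)\big)$ is concave. Without $O$, it is the perspective of the entropy power of $A+\sqrt tZ$, which is concave in $t$ [23]. Conditioning takes a geometric mean, which preserves concavity.

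**Lemma 5.** *Let $\mathbb E\|A\|^2\le n$ and $0<s<1$. Suppose that $\frac1nI(A;\sqrt xA+Z)-\log(1+sx)$ tends to the same constant for all $x$ in an open interval. Then, for each $x$ in that interval, there is $\Theta$ with $\mathbb E\|\Theta\|^2\le n(1-s)$ and*
$$A+Z/\sqrt x\approx\Theta+\sqrt{s+1/x}\,Z.$$

*Proof.* Take $t_1=1/x<t_0$ with $1/t_0$ in the interval. Let $A_1=A+\sqrt{t_1}Z$ and $A_0=A_1+N$, where $N=\sqrt{t_0-t_1}\,Z$. Put
$$c_i=s+t_i,\qquad\psi_i=\frac{A_i-\mathbb E[A|A_i]}{t_i},\qquad\Theta_i=A_i-c_i\psi_i,\qquad\kappa=\frac{c_1}{c_0}<1.$$
Mutual information is concave in the SNR, and its derivative is the MMSE [24]. Hence $\frac1n\mathbb E\|A-\mathbb E[A|A_i]\|^2\to st_i/c_i$, or equivalently $\frac1n\mathbb E\|\psi_i\|^2\to1/c_i$.

We have $\mathbb E[N|A_0]=(t_0-t_1)\psi_0$ and $\mathbb E[\psi_1|A_0]=\psi_0$. So $N+c_1\psi_1$ has conditional mean $c_0\psi_0$ given $A_0$. Both vectors have second moment $nc_0+o(n)$, and their difference is $\Theta_0-\Theta_1$. Thus $\mathbb E\|\Theta_0-\Theta_1\|^2=o(n)$.

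Let $N'=N-\mathbb E[N|A_0]$ and $\eta^2=\kappa(t_0-t_1)$. Then $\mathbb E\|N'\|^2=n\eta^2+o(n)$ and
$$h(N'|A_0)=h(N)+h(A_1)-h(A_0)=n\log(\pi e\eta^2)+o(n).$$
By (F1), $(A_0,N')\approx(A_0,\eta Z)$.

Now $A_1-\Theta_0=\kappa(A_0-\Theta_0)-N'$. With $C=A_1-\Theta_1$, this gives
$$(\Theta_1,C)\approx\big(\Theta_1,\kappa(C+N)+\eta Z\big)\approx\big(\Theta_1,\kappa C+\sqrt{c_1(1-\kappa^2)}\,Z\big),$$
because $N$ is independent of $(\Theta_1,C)$. Iterating replaces $\kappa$ by $\kappa^j$. Letting $j\to\infty$ gives $(\Theta_1,C)\approx(\Theta_1,\sqrt{c_1}Z)$, so $A_1\approx\Theta_1+\sqrt{c_1}Z$. Comparing second moments gives $\mathbb E\|\Theta_1\|^2\le n(1-s)+o(n)$. Rescaling by $1-o(1)$ produces $\Theta$. ∎

**Lemma 6.** *Let $X_2,X_3$ be independent, with zero mean and power at most one. Let $u,v$ be an orthonormal basis with no zero entries, and suppose that $U=u^*X$ and $V=v^*X$ satisfy (20) for some $\nu>0$. Then $U+\sqrt tZ\approx\sqrt{1+t}\,Z$ for all $t\ge|u_2u_3|^2\nu$.*

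*Proof.* Let $\delta(t)=\mathrm{dist}(U+\sqrt tZ,\sqrt{1+t}\,Z)$, and define $\delta_k(t)$ in the same way for $X_k$. These functions are finite and nonincreasing. Put $p_k=|u_k|^2$ and let $t\ge p_2p_3\nu$.

Since $X_k=u_kU+v_kV$ and $t/p_k\ge|v_k|^2\nu$, relation (20) lets us replace $V$ by an independent Gaussian in $X_k+\sqrt{t/p_k}\,Z$. Hence
$$\delta_k(t/p_k)\le\sqrt{p_k}\,\delta(t/p_k^2).\tag{22}$$
In $U+\sqrt tZ=\bar u_2X_2+\bar u_3X_3+\sqrt tZ$, replace first $X_2$ and then $X_3$ by a Gaussian. The triangle inequality gives
$$\delta(t)\le\sum_k\sqrt{p_k}\,\delta_k(t/p_k)\le\sum_kp_k\,\delta(t/p_k^2)\le\delta\big(t/\max_kp_k^2\big).$$
By iteration, $\delta(t)=\delta(\infty)$.

Finally, write $U+\sqrt tZ=\sum_k\bar u_k(X_k+\sqrt tZ)$ and couple the two summands to Gaussians independently. The two errors are independent and have zero mean, so $\delta(t)^2\le\sum_kp_k\delta_k(t)^2$. Letting $t\to\infty$ and using (22) gives $\delta(\infty)^2\le(p_2^2+p_3^2)\,\delta(\infty)^2$. Since $p_2^2+p_3^2<1$, we conclude that $\delta(\infty)=0$. ∎
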